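# The efficient frontiers attainable with uncorrelated bounded assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which curves are efficient frontiers of uncorrelated, bounded assets. Consider any mean-variance problem with a positive definite covariance matrix, a budget constraint and finitely many linear constraints under which expected return is bounded above. We show that its efficient frontier is exactly that of another, explicitly constructed, universe of uncorrelated risky assets with no short sales and individual upper bounds. Bounds on both sides are essential. If short sales are excluded and nothing else is imposed, uncorrelated assets attain precisely those frontiers along which expected return is a concave function of risk tolerance. With arbitrary bounds on one side only, their frontier obeys a sharp inequality which other frontiers violate. The size of our universe is at most linear in a ratio of two variances read from the frontier, and this dependence cannot be improved. In particular, reproducing the no short sales frontier of eleven correlated assets can require arbitrarily many uncorrelated bounded ones.

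**Key words:** Parametric quadratic programming, mean-variance portfolio selection, efficient frontier, uncorrelated assets, inverse problem.

## 1 Introduction

The mean-variance (M-V) problem of Markowitz (1956, 1959) with linear constraints can be written as

$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=1,\ Ax\le b\}. \tag{1.1}$$

Here $x$ lists the holdings of $n$ assets, $\mu$ and $\Sigma$ are the mean vector and covariance matrix of their returns, $l=(1,\dots,1)'$, and $t\ge0$ measures risk tolerance. A prime denotes transposition and a dot denotes differentiation with respect to $t$. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The following is in force throughout.

**Assumption 1.1.** (a) $\Sigma$ is positive definite, (b) the feasible set is non-empty and $\mu'x$ is bounded above on it.

Let $x(t)$ be the optimal solution and put $m(t)=\mu'x(t)$ and $V(t)=x(t)'\Sigma x(t)$. The efficient frontier is the curve $\{(V(t),m(t))\mid t\ge0\}$. The function $x(t)$ is continuous, and it is affine on each of finitely many parametric intervals. See Markowitz (1956) and Best (1996), or Schmelzer and Hastie (2026) for a recent account.

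Best and Hlouskova (2000) solve (1.1) in closed form when $\Sigma$ is diagonal, the constraints are either lower bounds or upper bounds, and a technical assumption holds. The assets then reach their bounds one at a time, in an order given by their expected returns, and stay there. Xu (2006) studies partially correlated bounded assets. Explicit solutions for other structured covariance matrices are given by Elton, Gruber and Padberg (1976) and Kercheval and Sowunmi (2026).

Best and Hlouskova regard the absence of correlation as a severe restriction, accepted for the insight it gives into constrained frontiers. We ask how severe it is: *which efficient frontiers are lost by considering only uncorrelated bounded assets?* Diagonalizing $\Sigma$ does not answer this, because the constraints in the new coordinates are not bounds.

Without inequality constraints the matter is understood. The frontier is a single parabola (Merton (1972)), and Armstrong (2018) classifies such markets up to isomorphism by their dimension and frontier. That classification is the closest work we know of. With inequality constraints the frontier is piecewise parabolic and may have kinks; see Dybvig (1984) and Vörös, Kriens and Strijbosch (1999). In inverse parametric programming, Baes, Diehl and Necoara (2008) and Hempel, Goulart and Lygeros (2015) construct programs with a prescribed solution map, but they are free to use general constraints. We are not aware of an earlier treatment of our question.

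Our answer is that no frontier is lost. Under Assumption 1.1, every efficient frontier is exactly that of uncorrelated assets with constraints $0\le x\le c$ (Section 2). In Section 3 we characterize the frontiers of uncorrelated assets under $x\ge0$ alone, and we prove a necessary condition, with the best constant, for arbitrary bounds on one side. Section 4 shows that the number of uncorrelated assets needed is not bounded by any function of the number of original assets, and that our construction has the right order of size on a family of examples. Section 5 concludes.

## 2 Two-sided bounds and the efficient frontier

We compare (1.1) with its special case

$$\min\Big\{-t\mu'x+\tfrac12\sum_{i=1}^n\sigma_ix_i^2 \;\Big|\; l'x=1,\ e\le x\le c\Big\}, \tag{2.1}$$

where the $\sigma_i>0$ are variances and bounds may be infinite. An asset is *free* if its holding lies strictly between its bounds. By the Karush-Kuhn-Tucker (KKT) conditions, a vector $x$ with $l'x=1$ is optimal for (2.1) if and only if there is a multiplier $u$ with

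$$x_i=\min\{c_i,\max\{e_i,(t\mu_i-u)/\sigma_i\}\},\quad i=1,\dots,n. \tag{2.2}$$

We begin with a standard property of (1.1).

**Lemma 2.1.** *Let $x(t)=\alpha+t\beta$ on a parametric interval of (1.1), and put $a=\alpha'\Sigma\alpha$ and $w=\beta'\Sigma\beta$. Then $a>0$, and on that interval $V(t)=a+wt^2$ and $\dot m(t)=w$.*

*Proof:* For $t$ interior to the interval, the objective function with parameter $t$, evaluated at $x(s)$, is smallest at $s=t$. Hence $-t\mu'\beta+\beta'\Sigma(\alpha+t\beta)=0$ for all such $t$. This gives $\alpha'\Sigma\beta=0$ and $\mu'\beta=w$. Finally $l'\alpha=1$, so $a>0$. □

**Definition 2.1.** A *profile* is a pair $(V,m)$ of continuous functions on $[0,\infty)$ for which there are $0=t_0<t_1<\dots<t_p<t_{p+1}=\infty$ and constants $a_k>0$, $w_k\ge0$, with $w_{p+1}=0$, such that

$$V(t)=a_k+w_kt^2,\quad \dot m(t)=w_k,\qquad t_{k-1}<t<t_k,\quad k=1,\dots,p+1.$$

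Neighbouring intervals with equal $w_k$ are merged. An interval with $w_k>0$ is an *arc*, and $\nu$ denotes the number of arcs.

By Lemma 2.1 and Assumption 1.1(b), every problem (1.1) has a profile. An arc gives a piece of a parabola, and $a_k$ is the variance at the vertex of that parabola. An interval with $w_k=0$ gives a single point, which is a kink or an end of the frontier. We write $V_\infty$ and $m_\infty$ for the final values of $V$ and $m$, and put $a_*=\min_k a_k$.

**Lemma 2.2.** *For any profile the following hold:*

(a) *the curve $\{(V(t),m(t))\mid t\ge0\}$ determines the profile,*

(b) *$\lambda(t)=m(t)-V(t)/t$ increases strictly from $-\infty$ to $m_\infty$ on $(0,\infty)$.*

*Proof:* The derivative of $\frac12V(s)-tm(s)$ with respect to $s$ is $(s-t)\dot m(s)$. Thus $(V(t),m(t))$ is the unique point of the curve which minimizes $\frac12V-tm$. This proves (a). Part (b) follows from $\dot\lambda=a_k/t^2$ and $V(0)>0$. □

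The main result says that every profile comes from (2.1), and from efficient portfolios of a very simple kind. At $t=0$ all assets but the last are at their upper bounds. As $t$ grows they are sold off one at a time, in increasing order of expected return, and the proceeds are placed in the last asset. A profile with $\nu=0$ is that of a single asset, so we leave this case aside.

**Theorem 2.1.** *Every profile with $\nu\ge1$ is the profile of a problem (2.1) with $e=0$, $0<c_i\le1$, $\mu_1<\dots<\mu_n$ and*

$$n\le \nu+1+2\,\frac{V_\infty}{a_*}\,\ln\frac{t_p}{t_1}. \tag{2.3}$$

*Consequently, the following three classes of curves coincide:*

(a) *efficient frontiers of problems (1.1) satisfying Assumption 1.1,*

(b) *curves of profiles,*

(c) *efficient frontiers of uncorrelated risky assets with constraints $0\le x\le c$.*

Representing a convex function through bounded increments which are used one after another is an old device of separable programming (Dantzig (1963)). The difficulty here is that the variance in (2.1) has no linear or constant term to adjust. Every asset waiting at a bound adds to the variance, and the total must come out exactly right.

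Put $\delta=a_*/(2V_\infty)$. If $[0,t_1]$ is an arc, leave it whole. Divide every other arc $[t_{k-1},t_k]$ into $\lceil\delta^{-1}\ln(t_k/t_{k-1})\rceil$ parts whose endpoints are in geometric progression. List all the resulting intervals from left to right as $[r_i,s_i]$, $i=1,\dots,N$, and let $\omega_i>0$ be the value of $\dot m$ on the $i$-th. Since $1-r/s\le\ln(s/r)$,

$$s_i-r_i\le\delta s_i\quad\text{whenever } r_i>0. \tag{2.4}$$

The number $n=N+1$ satisfies (2.3). Define $\mu_n=m_\infty$, $\sigma_n=V_\infty$, $c_n=1$ and $z_N=1$. For $i=N,\dots,1$, define

$$g_i=\frac{\sigma_nz_i}{s_i},\quad \mu_i=\mu_n-g_i,\quad \sigma_i=\frac{g_i^2}{\omega_i}-\sigma_n,\quad c_i=\frac{\omega_i(s_i-r_i)}{g_i},\quad z_{i-1}=z_i-c_i. \tag{2.5}$$

The next lemma shows that these are legitimate data. It also supplies the estimate needed for the KKT conditions.

**Lemma 2.3.** *For $i=1,\dots,N$ we have $0<z_i\le1$, $\sigma_i>0$, $c_i>0$ and*

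$$\sigma_nz_{i-1}\ \ge\ \kappa_i:=\sigma_nz_i-\omega_is_i^2/z_i\ >\ a_*/2. \tag{2.6}$$

*Proof:* We use downward induction, with the hypothesis that $0<z_i\le1$ and

$$\sigma_nz_i^2+\sum_{j=i+1}^N\sigma_jc_j^2=V(s_i). \tag{2.7}$$

This holds for $i=N$. Suppose it holds for $i$. For $j>i$ we have $r_j>0$, so (2.4) and (2.5) give

$$\sigma_jc_j^2<(\sigma_j+\sigma_n)c_j^2=\omega_j(s_j-r_j)^2\le\delta\omega_j(s_j^2-r_j^2)=\delta\,(V(s_j)-V(r_j)).$$

The sum in (2.7) is therefore less than $\delta V_\infty=a_*/2$. Since $V(s_i)\ge a_*+\omega_is_i^2$, we obtain

$$\sigma_nz_i^2-\omega_is_i^2>a_*/2.$$

This shows that $\sigma_i>0$ and, as $z_i\le1$, that $\kappa_i>a_*/2$. Next,

$$0<\sigma_nc_i=\omega_is_i(s_i-r_i)/z_i\le\omega_is_i^2/z_i,$$

which gives (2.6) and $0<z_{i-1}<1$. Finally,

$$\begin{aligned}\sigma_nz_{i-1}^2+\sum_{j=i}^N\sigma_jc_j^2&=V(s_i)-2\sigma_nz_ic_i+(\sigma_n+\sigma_i)c_i^2\\&=V(s_i)-2\omega_is_i(s_i-r_i)+\omega_i(s_i-r_i)^2=V(r_i).\end{aligned}$$

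For $i\ge2$ we have $V(r_i)=V(s_{i-1})$, which completes the induction. □

*Proof of Theorem 2.1:* For $i\le N$ let

$$x_i(t)=\begin{cases}c_i,&t\le r_i,\\ \omega_i(s_i-t)/g_i,&r_i\le t\le s_i,\\ 0,&t\ge s_i,\end{cases}$$

and let $x_n(t)=z(t)=1-\sum_{i\le N}x_i(t)$. Then $z(s_i)=z_i$ and $0<z_0\le z(t)\le1$, so $x(t)$ is feasible. We verify (2.2) with $u=t\mu_n-\sigma_nz(t)$. It holds for $i=n$. For $i\le N$ put

$$y_i(t)=t\mu_i-u=\sigma_nz(t)-tg_i.$$

We have $y_i(s_i)=0$, and on $[r_i,s_i]$

$$\dot y_i=\sigma_n\omega_i/g_i-g_i=-\sigma_i\omega_i/g_i=\sigma_i\dot x_i.$$

Hence $y_i=\sigma_ix_i$ on this interval. It remains to show that

$$y_i(t)\le0\ \text{ for } t\ge s_i,\qquad y_i(t)\ge\sigma_ic_i\ \text{ for } t\le r_i. \tag{2.8}$$

The function $\kappa(t)=\sigma_n(z-t\dot z)$ equals $\kappa_j$ on $(r_j,s_j)$, and it is at least $\sigma_nz_0$ where $z$ is constant. By (2.6), $\kappa(t)>a_*/2$ wherever it is defined. For any constant $h\le a_*/2$ it follows that

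$$\frac{d}{dt}\,\frac{y_i(t)-h}{t}=-\frac{\kappa(t)-h}{t^2}<0. \tag{2.9}$$

Taking $h=0$ gives the first part of (2.8). It also shows that $z(t)/t$ is strictly decreasing, so that $g_1>\dots>g_N>0$ and $\mu_1<\dots<\mu_n$. The second part of (2.8) needs proof only if $r_i>0$. In that case (2.4) gives

$$\sigma_ic_i<(\sigma_i+\sigma_n)c_i=g_i(s_i-r_i)\le\delta\sigma_nz_i\le a_*/2.$$

We may thus take $h=\sigma_ic_i=y_i(r_i)$ in (2.9). This proves the second part for $t>0$, and by continuity for $t=0$. So $x(t)$ is optimal for all $t\ge0$.

Its expected return $\mu_n-\sum_{i\le N}g_ix_i(t)$ has the same derivative and the same final value as $m$, so it equals $m$. By Lemma 2.1 its variance has derivative $2t\dot m=\dot V$, and its final value is $V_\infty$, so it equals $V$. Thus class (b) is contained in class (c). Class (c) is contained in (a) by definition, and (a) in (b) by Lemma 2.1. □

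*Example 2.1.* Take two assets with means $0$ and $1$, variances $1$ and $4$, covariance $3/2$, and no short sales. The frontier is $V=1+m+2m^2$ for $0\le m\le1$. It has the single arc $[1/2,5/2]$, with $w=1/2$. Here no subdivision is needed. Formula (2.5) gives uncorrelated assets with $\mu=(-3/5,1)'$, variances $28/25$ and $4$, and $0\le x_1\le5/8$. Indeed $x_1=5(1-m)/8$, and the variance is

$$\tfrac7{16}(1-m)^2+\tfrac1{16}(3+5m)^2=1+m+2m^2.$$

## 3 One-sided bounds and the efficient frontier

We now allow bounds on one side only. The relevant quantity is the total decrease of the vertex variances along a profile,

$$J=\sum_{k=1}^p(a_k-a_{k+1})_+=\sum_{k=1}^pt_k^2\,(w_{k+1}-w_k)_+. \tag{3.1}$$

The two sums agree because $V$ is continuous. By Lemma 2.2(a), $J$ depends only on the frontier. It vanishes exactly when $m(t)$ is concave.

**Theorem 3.1.** *For a profile, the following are equivalent:*

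(a) *$J=0$,*

(b) *it is the profile of uncorrelated risky assets with distinct means and with $x\ge0$ as the only inequality constraints,*

(c) *it is the profile of a problem (1.1) in which a constraint that is active at some $t>0$ is active at all larger $t$.*

*The assets in (b) are unique up to order. Their number is $n=p+1$, and*

$$\mu_k=\lambda(t_k),\quad \frac1{\sigma_k}=\frac1{a_k}-\frac1{a_{k+1}}\quad(k\le p),\qquad \mu_n=m_\infty,\quad\sigma_n=V_\infty. \tag{3.2}$$

*Proof:* For a problem as in (b), multiply (2.2) by $\sigma_ix_i$ and sum over $i$. This gives

$$u=tm(t)-V(t),\qquad x_i(t)=t\,(\mu_i-\lambda(t))_+/\sigma_i\quad(t>0). \tag{3.3}$$

By Lemma 2.2(b), statement (b) implies (c). Moreover, the budget constraint reads

$$\sum_i(\mu_i-\lambda(t))_+/\sigma_i=1/t.$$

So the profile determines the function $y\mapsto\sum_i(\mu_i-y)_+/\sigma_i$ for $y<m_\infty$, and the function vanishes for $y\ge m_\infty$. Its breakpoints are the $\mu_i$ and the jumps of its slope are the $1/\sigma_i$. This proves uniqueness.

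Assume (c). For the interior of a parametric interval, let $Z$ be the space of directions which preserve the budget constraint and the active constraints. Then $\beta\in Z$, and $t\mu-\Sigma x(t)$ is orthogonal to $Z$ throughout the interval. Hence $\mu-\Sigma\beta$ is orthogonal to $Z$, so that

$$w=\max\{2\mu'y-y'\Sigma y\mid y\in Z\}.$$

As $t$ grows, $Z$ shrinks and $w$ cannot increase. This gives (a).

Assume (a). Then $a_1<\dots<a_n=V_\infty$, so (3.2) defines positive variances, and the means increase strictly by Lemma 2.2(b). Write $m(t)=\theta_k+w_kt$ on the $k$-th interval. There $u(t):=tm(t)-V(t)$ equals $t\theta_k-a_k$. For $k\le p$ we have

$$\mu_k=\theta_k-a_k/t_k=\theta_{k+1}-a_{k+1}/t_k,$$

and hence $\mu_k/\sigma_k=\theta_k/a_k-\theta_{k+1}/a_{k+1}$. Summation gives

$$\sum_{i\ge k}1/\sigma_i=1/a_k,\qquad\sum_{i\ge k}\mu_i/\sigma_i=\theta_k/a_k.$$

Inside the $k$-th interval, the numbers $x_i=(t\mu_i-u(t))_+/\sigma_i$ are positive exactly for $i\ge k$. By the last display they sum to one, so they are optimal.

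Let $(\tilde V,\tilde m)$ be the profile of these assets. By (3.3), $t(m-\tilde m)=V-\tilde V$. Differentiating, and using $\dot V=2t\dot m$ for both profiles, shows that $(m-\tilde m)/t$ is constant. The constant is zero because $m$ and $\tilde m$ are bounded. The profiles therefore agree, which gives (b). □

*Remark 3.1.* The solutions for risky assets in Theorems 2.1 and 3.2 of Best and Hlouskova (2000) have property (c). With a unit budget, their frontiers are therefore exactly those with $J=0$, and all of them already occur with lower bounds of zero. Their closed form also gives the frontier of every *correlated* problem with property (c), once the assets are replaced by (3.2).

Without the technical assumption of that paper, an asset can leave its bound and $J$ can be positive. It cannot, however, be large.

**Theorem 3.2.** *Let (2.1) satisfy Assumption 1.1 and have only lower bounds or only upper bounds. Then $J<V(0)$. In either case the supremum of $J/V(0)$ over such problems is $1$.*

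*Proof:* Replacing $(x,\mu)$ by $(-x,-\mu)$ preserves the profile and turns upper bounds into lower bounds. So we may consider the constraints $x\ge e$ and $l'x=d$, with $d=\pm1$. If $l'e=d$, there is only one feasible point and $J=0$. Otherwise some asset is free for every $t$. We shall write $a$ as the sum of a non-increasing and a non-decreasing part, both non-negative.

Inside a parametric interval, let $x(t)=\alpha+t\beta$ and let $F$ be the set of free assets. Then $\alpha_i=e_i$ for $i\notin F$. By (2.2), $\sigma_i\alpha_i$ has a common value $\kappa$ for $i\in F$. Since $l'\alpha=d$, the set $F$ determines $\kappa$ and $a$.

Consider a point $\tau>0$ at which $F$ changes, and mark quantities to its right with a tilde. Put $I=\tilde F\setminus F$, $O=F\setminus\tilde F$ and $C=F\cap\tilde F$. An asset in $I$ is at its bound at $\tau$ and has $\tilde\beta_i>0$. An asset in $O$ is at its bound at $\tau$ and has $\beta_i<0$. Hence

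$$\sigma_ie_i>\tilde\kappa\quad(i\in I),\qquad\sigma_ie_i<\kappa\quad(i\in O). \tag{3.4}$$

The equality $l'\tilde\alpha=l'\alpha$ reads

$$\sum_I\frac{\tilde\kappa-\sigma_ie_i}{\sigma_i}+\sum_C\frac{\tilde\kappa-\kappa}{\sigma_i}+\sum_O\frac{\sigma_ie_i-\kappa}{\sigma_i}=0. \tag{3.5}$$

It follows that $\tilde\kappa>\kappa$. By (3.4), an asset which has left $F$ never returns to it.

Divide the assets outside $F$ into the set $W$ of those which have not yet been free and the set $X$ of those which have. Then $a=\Phi+\Psi$, where

$$\Phi=\sum_W\sigma_ie_i^2+\sum_F\frac{\kappa_-^2}{\sigma_i},\qquad\Psi=\sum_X\sigma_ie_i^2+\sum_F\frac{\kappa_+^2}{\sigma_i}.$$

At $\tau$ we have $\tilde W=W\setminus I$ and $\tilde X=X\cup O$, so that

$$\begin{aligned}\tilde\Psi-\Psi&=\sum_I\frac{\tilde\kappa_+^2}{\sigma_i}+\sum_C\frac{\tilde\kappa_+^2-\kappa_+^2}{\sigma_i}+\sum_O\frac{(\sigma_ie_i)^2-\kappa_+^2}{\sigma_i},\\ \Phi-\tilde\Phi&=\sum_O\frac{\kappa_-^2}{\sigma_i}+\sum_C\frac{\kappa_-^2-\tilde\kappa_-^2}{\sigma_i}+\sum_I\frac{(\sigma_ie_i)^2-\tilde\kappa_-^2}{\sigma_i}.\end{aligned}$$

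By convexity, for all real $y$,

$$y^2\ge y_+^2\ge\kappa_+^2+2\kappa_+(y-\kappa),\qquad y^2\ge y_-^2\ge\tilde\kappa_-^2+2\tilde\kappa_-(\tilde\kappa-y).$$

Together with (3.5), this shows that the last two sums in $\tilde\Psi-\Psi$ add up to at least $2\kappa_+\sum_I(\sigma_ie_i-\tilde\kappa)/\sigma_i$. Likewise, the last two sums in $\Phi-\tilde\Phi$ add up to at least $2\tilde\kappa_-\sum_O(\kappa-\sigma_ie_i)/\sigma_i$. Both quantities are non-negative by (3.4). Therefore

$$\tilde\Psi-\Psi\ge\sum_I\frac{\tilde\kappa_+^2}{\sigma_i}\ge0,\qquad\Phi-\tilde\Phi\ge\sum_O\frac{\kappa_-^2}{\sigma_i}\ge0. \tag{3.6}$$

In particular $(a-\tilde a)_+\le\Phi-\tilde\Phi$. Summing over $\tau$ shows that $J$ is at most the initial value of $\Phi$, which is at most $a_1=V(0)$.

Suppose that $J=V(0)$. Then $\Psi$ starts at zero, $\Phi$ ends at zero, and there is no $\tau$ at which both change. Since $a>0$, there is a first $\tau$ at which $\Psi$ increases, and there $\tilde\Phi=\Phi>0$. If $\tilde\kappa\le0$ at this point, then $O\ne\emptyset$ and $\kappa<0$, so (3.6) would make $\Phi$ decrease. Thus $\kappa>0$ on all later intervals. But $\Phi$ must decrease at some later point, and this now requires $I\ne\emptyset$. By (3.6), $\Psi$ increases at the same point, a contradiction.

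For the last assertion take $\mu=(0,1)'$, $\sigma_1<1$ and $\sigma_2=1$. Impose $x\ge(0,\frac12)'$ or, equivalently, $x\le(\frac12,1)'$. Then $V(0)=(1+\sigma_1)/4$ and $J=V(0)-\sigma_1/(1+\sigma_1)$, so $J/V(0)\to1$ as $\sigma_1\to0$. □

## 4 The number of uncorrelated assets

The bound (2.3) grows with $V_\infty/a_*$ even when the number of arcs is fixed. In this section we show that this growth is unavoidable.

Let $\eta=10^{-3}$ and $0<\varepsilon\le10^{-7}$, so that $3\sqrt\varepsilon\le\eta$. Define the profile $P_\varepsilon$ by $V(0)=1$, $m(0)=0$ and

$$\dot m=\begin{cases}0&\text{on }(0,1),\ (2,3),\ (6,7),\ (8,\infty),\\ (V(k)-\varepsilon)/k^2&\text{on }(k,k+1),\quad k=1,3,5,7,\\ \eta^2&\text{on }(4,5).\end{cases} \tag{4.1}$$

The four arcs in the second line have $a=\varepsilon$. They are nearly straight when mean is plotted against standard deviation. The frontier has two kinks, with a short, sharply curved arc between them. Direct calculation gives $a_*=\varepsilon$, $V(5)<9$, $V_\infty<14$ and $J\ge5(1-\varepsilon)$.

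**Theorem 4.1.** *For $0<\varepsilon\le10^{-7}$ the following hold:*

(a) *$P_\varepsilon$ is the profile of eleven assets with a positive definite covariance matrix and with $x\ge0$ as the only inequality constraints,*

(b) *it is not the profile of any problem (2.1) with only lower bounds or only upper bounds,*

(c) *it is the profile of a problem (2.1) with $e=0$ and $n\le60/\varepsilon$,*

(d) *every problem (2.1) with this profile, whatever its bounds, has $n\ge10^{-9}/\varepsilon$.*

We have not tried to optimize the constants. Part (a) is a case of the following lemma. Its proof folds plane sectors along their bisectors, a familiar operation in the construction of piecewise isometries (see Brehm (1981)).

**Lemma 4.1.** *Every profile with $\nu$ arcs is the profile of $2\nu+1$ assets with a positive definite covariance matrix and with $x\ge0$ as the only inequality constraints.*

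*Proof:* We construct a continuous path $\zeta(t)$ in a Euclidean space. It will be constant outside the arcs and affine on each of two subintervals of every arc, and it will satisfy

$$\|\zeta(t)\|^2=V(t),\qquad\zeta(t)'(\zeta(s)-\zeta(t))\ge t\,(m(s)-m(t))\quad\text{for all } s,t\ge0. \tag{4.2}$$

Suppose its $2\nu+1$ vertices are linearly independent. Let $\Sigma$ be their Gram matrix, and let $\mu$ list the corresponding values of $m$. The weights which express $\zeta(t)$ as a convex combination of two consecutive vertices form a portfolio with mean $m(t)$ and variance $V(t)$. By (4.2), the derivative of the objective function from this portfolio towards any single asset is non-negative. The portfolio is therefore optimal, and the lemma follows.

We first obtain (4.2) without linear independence. On the $k$-th interval, the plane path $(\sqrt{a_k},\sqrt{w_k}\,t)$ has norm $\sqrt{V(t)}$ and polar angle $\varphi(t)\in[0,\pi/2)$. On an arc put

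$$\psi(t)=\min\{\varphi(t)-\varphi(t_{k-1}),\ \varphi(t_k)-\varphi(t)\},$$

and elsewhere put $\psi=0$. With orthonormal vectors $f_0,\dots,f_{p+1}$, define on the $k$-th interval

$$\zeta(t)=\sqrt{V(t)}\,\big(\cos\psi(t)\,f_0+\sin\psi(t)\,f_k\big).$$

This path is continuous. On either side of the maximum of $\psi$ in an arc it is an isometric image of the plane path, and hence affine.

Put $T(t,s)=V(t)+t(m(s)-m(t))$ and $Q(t,s)=T(t,s)/\sqrt{V(t)V(s)}$. We must show that $Q(t,s)$ is at most the cosine of the angle between $\zeta(t)$ and $\zeta(s)$. If $s$ and $t$ lie in the same closed interval, then $T(t,s)=a_k+w_kts$, so that

$$0<Q(t,s)=\cos(\varphi(t)-\varphi(s))\le\cos(\psi(t)-\psi(s)),$$

as required. For positive $s,t$ and $r$ between them, Lemma 2.2(b) gives

$$T(t,r)T(r,s)-T(t,s)V(r)=rt\,(m(s)-m(r))(\lambda(r)-\lambda(t))\ge0.$$

Thus $Q(t,s)\le Q(t,r)Q(r,s)$, and by continuity this includes $s=0$ or $t=0$. If $s$ and $t$ lie in different intervals, apply this inequality successively at the points $t_k$ on the way from $t$ to $s$. All resulting factors lie in $(0,1]$. The first is at most $\cos\psi(t)$ and the last is at most $\cos\psi(s)$. Hence $Q(t,s)\le\cos\psi(t)\cos\psi(s)$, which is the required cosine.

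To obtain linear independence, put $B=2\nu V_\infty$ and choose $h\in(0,1)$ with $hB<(1-h)a_*$. Then $((1-h)V-hB,\,(1-h)m)$ is a profile with the same arcs. Let $\zeta^1$ be its path as just constructed. Let $[r_j,s_j]$, $j=1,\dots,2\nu$, be the subintervals of the arcs on which $\zeta^1$ is affine, and let $\omega_j$ be the value of $\dot m$ on the $j$-th. Denote by $\pi_j(t)$ the point of $[r_j,s_j]$ nearest to $t$.

Let $\zeta^2(t)$ have the $2\nu$ coordinates $\sqrt{h\omega_j}\,\pi_j(t)$ and one constant coordinate with square

$$h\Big(V(0)+B-\sum_j\omega_jr_j^2\Big)>0.$$

Then $\|\zeta^2\|^2=h(V+B)$. Since $(\pi_j(t)-t)(\pi_j(s)-\pi_j(t))\ge0$, the path $\zeta^2$ satisfies (4.2) for $(h(V+B),hm)$. Its vertices are linearly independent, because its edges follow distinct coordinate axes and its last coordinate is a non-zero constant. The path $\zeta=(\zeta^1,\zeta^2)$ has all the required properties. □

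*Proof of Theorem 4.1:* Part (a) is Lemma 4.1 with $\nu=5$. Part (b) follows from Theorem 3.2, as $J>V(0)$. Part (c) follows from (2.3), as $6+(28\ln8)/\varepsilon\le60/\varepsilon$.

For (d), take any problem (2.1) with profile $P_\varepsilon$ and put $\xi_i(t)=\sqrt{\sigma_i}\,x_i(t)$. For a set $S$ of assets, $\xi_S$ denotes the corresponding subvector. By Lemma 2.1, inside each parametric interval

$$\|\xi\|^2=V\ge1,\qquad\|\dot\xi\|^2=w,\qquad\|\xi-t\dot\xi\|^2=a. \tag{4.3}$$

Assets at a bound have $\dot\xi_i=0$ there, so their subvector has norm at most $\sqrt a$. The derivative of $\xi/t$ has norm $\sqrt a/t^2$, and integration gives

$$\|\xi(4)-\tfrac43\xi(3)\|\le\tfrac13\sqrt\varepsilon,\qquad\|\xi(5)-\tfrac56\xi(6)\|\le\tfrac16\sqrt\varepsilon. \tag{4.4}$$

We first show that on $[4,5]$ almost all the risk is carried by assets with one common mean. Let $i$ and $j$ both be free just before $t=2$ and just after $t=3$. By (2.2) and continuity,

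$$\sigma_ix_i-\sigma_jx_j=t(\mu_i-\mu_j)\quad\text{at } t=2\text{ and at } t=3.$$

As $x(2)=x(3)$, we get $\mu_i=\mu_j$. Every other asset is at a bound on one of these two parametric intervals, so the subvector of all other assets has norm at most $\sqrt{2\varepsilon}$ at $t=3$. By (4.4) there is thus a number $M$ such that the assets with $\mu_i\ne M$ have a subvector of norm at most $3\sqrt\varepsilon$ at $t=4$. The interval $[6,7]$ gives in the same way a number $\tilde M$ for $t=5$.

Since $\|\xi(5)-\xi(4)\|\le\eta$, having $M\ne\tilde M$ would imply $\|\xi(4)\|\le6\sqrt\varepsilon+\eta<1$. Hence $M=\tilde M$. Subtracting $M$ from all means does not change $x(t)$, so we take $M=0$. With $R=\{i\mid\mu_i\ne0\}$ we have

$$\|\xi_R(4)\|\le3\sqrt\varepsilon,\qquad\|\xi_R(5)\|\le3\sqrt\varepsilon,\qquad\|\xi_R(t)\|\le2\eta\quad(4\le t\le5). \tag{4.5}$$

Next we show that the multiplier $u$ is nearly constant on $[4,5]$. For $t$ in this interval, put $y=\xi(3)-\frac34\xi(t)$ and $\tilde y=\xi(6)-\frac65\xi(t)$. By (4.4), $\|y\|\le\eta$ and $\|\tilde y\|\le2\eta$. If $|\xi_i(t)|>4|y_i|+5|\tilde y_i|$, then $\xi_i(t)$ lies strictly between $\xi_i(3)$ and $\xi_i(6)$, so asset $i$ is free at $t$. The subvector of assets at a bound therefore has norm at most $14\eta$. If $G$ is the set of assets which are free at $t$ and have mean zero, then (4.5) gives

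$$\|\xi_G(t)\|^2\ge1-200\eta^2\ge\tfrac12.$$

For $i\in G$ we have $\sqrt{\sigma_i}\,\xi_i=-u$. It follows that $u(t)$ is unique, non-zero, continuous and piecewise affine on $[4,5]$. Inside a parametric interval,

$$t\eta^2=\xi'\dot\xi=(\dot u/u)\,\|\xi_G\|^2+\xi_R'\dot\xi_R.$$

Hence $|\dot u/u|\le2(5\eta^2+2\eta^2)=14\eta^2=:\gamma$. In particular, $|u|$ varies by a factor less than $2$ on $[4,5]$. If $D$ is the largest value of $|\dot u|$ on this interval, then $D\le2\gamma|u(t)|$ for all $t\in[4,5]$.

Finally, divide the assets into $S=\{i\mid|\mu_i|\le D\}$ and its complement $U$, which is contained in $R$. For a free asset in $S$,

$$\left|\frac{\dot\xi_i}{\xi_i}\right|=\frac{|\mu_i-\dot u|}{|t\mu_i-u|}\le\frac{3\gamma}{1-10\gamma}\le4\gamma.$$

Since $\|\xi\|\le3$, we obtain $\|\dot\xi_S\|\le12\gamma\le\eta/2$. As $\|\dot\xi\|=\eta$, it follows that $\|\dot\xi_U\|\ge\eta/2$. For $i\in U$ the function $t\mu_i-u(t)$ is monotone on $[4,5]$, and by (2.2) so is $\xi_i$. The Cauchy-Schwarz inequality and (4.5) now give

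$$\frac\eta2\le\int_4^5\|\dot\xi_U\|\,dt\le\sum_{i\in U}|\xi_i(5)-\xi_i(4)|\le6\sqrt{n\varepsilon}.$$

Thus $n\ge\eta^2/(144\varepsilon)\ge10^{-9}/\varepsilon$. □

## 5 Conclusion

We asked which efficient frontiers can be produced by uncorrelated bounded assets. With no short sales and individual upper bounds, they produce every frontier of a linearly constrained M-V problem with a positive definite covariance matrix and expected return bounded above. If the bounds and the number of assets are unknown, such a frontier therefore carries no evidence of correlation. What correlation does is economize on assets: $2\nu+1$ correlated assets always suffice for $\nu$ arcs, whereas five arcs can require a number of uncorrelated assets proportional to $V_\infty/a_*$.

With bounds on one side only, the absence of correlation is a real restriction. Under $x\ge0$ the attainable frontiers are exactly those with $J=0$, and each determines its assets when their means are distinct. Under arbitrary lower bounds, or arbitrary upper bounds, they satisfy $J<V(0)$. We have proved this last condition only to be necessary, and a full description of that intermediate class is left open.
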